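# TWO SUFFICIENT CONDITIONS FOR A BASIC-CYCLE POLICY TO BE OPTIMAL AMONG ALL ORDERING POLICIES FOR JOINTLY REPLENISHED ITEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical methods for jointly replenished items assume equally spaced manufacturing runs. This paper gives two conditions under which the resulting basic-cycle policy is exactly optimal among all policies, periodic or not. The first is an explicit inequality, applicable to any number of items, and its constant is best possible. The second concerns a continuum of items. For a single-peaked distribution, it only requires the annual manufacturing set-up cost to exceed an absolute constant times the peak holding cost per unit of logarithmic cycle length. For $n$ items sampled from a continuous, compactly supported density satisfying either condition strictly, with manufacturing set-up cost proportional to $n$, the relative loss of the best basic-cycle policy is $O((\log n/n)^2)$ with probability tending to one. Under a nondegeneracy assumption, the exponent 2 is attained at a nearby set-up cost.

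## 1. Introduction

In this paper we study a product which is manufactured in runs and immediately packaged into $n$ types of containers. Goyal [5] formulated the problem over *basic-cycle policies*: a run is made every $t$ years, and item $i$ is packaged in every $k_i$-th run. Tanaka, Thach and Suzuki [11] reduced it to minimizing a nonconvex function $F(t)$ and constructed underestimators which certify any prescribed accuracy. For later algorithms see Wildeman, Frenk and Dekker [12] and Schulz and Telha [9].

These certificates compare a basic-cycle policy only with others of its kind. Andres and Emmons [2], [3] solved the unrestricted problem for two items and observed that unequal spacing can be cheaper. For general $n$, Adelman and Klabjan [1] proved that an optimal policy exists, and Segev [10] gave an approximation scheme for the unrestricted optimum. Neither result tells us when the simple policy is optimal.

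The standard way to compare the two optima is the convex relaxation of Roundy [8] and of Jackson, Maxwell and Muckstadt [6]. It shows that they differ by at most about 2%. However, it charges nothing for rounding an item's preferred cycle to a multiple of $t$, so its gap need not vanish as $n$ grows. It leaves open whether irregular runs could recover this rounding cost.

Our purpose is to show that they cannot, provided that the items with short cycles have enough weight. We construct underestimators which are valid for every policy and which charge the full rounding cost. Under either of our two conditions, even a stationary point of $F$ is optimal among all policies. To our knowledge, these are the first general optimality criteria for many items which apply when the convex relaxation is not tight. Bounding costs by prices is a familiar idea [1], [8]. The prices used here appear to be new.

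Section 2 formulates the problem. Section 3 develops a single-variable underestimator and shows that the resulting threshold is sharp. Section 4 develops a multiscale underestimator, using an estimate of the type due to Dorronsoro [4] and Jones [7]. Section 5 treats random items, and Section 6 gives conclusions.

## 2. Problem formulation without equal spacing

**Assumptions:**

1. Demand rates are constant and shortages are forbidden.
2. Packaging is instantaneous and takes place only at manufacturing runs.
3. Run times and lot sizes are arbitrary.
4. The criterion is the long-run average cost.

**Notations:**

- $S$: set-up cost of a run.
- $S_i, D_i, h_i$: packaging set-up cost, annual demand and unit holding cost of item $i$.
- $H_i=h_iD_i/2$.
- $\tau_i=\sqrt{S_i/H_i}$: the preferred cycle of item $i$.

All these constants are positive. We describe the items by the measure $\mu$ with mass $H_i$ at $\tau_i$. More generally, a *population* is a nonzero finite measure $\mu$ with compact support in $(0,\infty)$. Where it has a density, we write
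$$d\mu=w(\tau)\tau^{-2}d\tau .$$
Thus $w$ is the annual holding cost at the preferred cycles per unit of $\log\tau$.

A *schedule* is a finite sequence of positive gaps $g_1,\dots,g_M$ between runs. It starts at time 0 and has length $T=\sum g_m$. Each item groups consecutive gaps into *packaging intervals*, and an interval of length $x$ costs $S_i+H_ix^2=H_i(\tau_i^2+x^2)$. Let $c(\tau)$ be the minimum of $\sum(\tau^2+x^2)$ over all groupings, and put
$$Z=SM+\int c(\tau)\,d\mu,\qquad C^*=\inf_{\text{schedules}} Z/T. \tag{2.1}$$

Then $C^*$ is the optimal average cost over all policies. Indeed, take any policy on $[0,T)$ and add, at bounded cost, a set-up of every item at time 0. To last for a time $x$ without replenishment, item $i$ must incur a holding cost of at least $H_ix^2$. Hence the policy costs at least $C^*T-O(1)$. Conversely, any schedule can be repeated indefinitely.

The function minimized in [11] is
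$$F(t)=\frac St+\int\min_{k=1,2,\dots}\Big(\frac{\tau^2}{kt}+kt\Big)d\mu . \tag{2.2}$$
Its minimum $F^*$ satisfies $F^*\ge C^*$. The minimizing multiplier $k=k(\tau)$ is characterized by
$$k(k-1)\le(\tau/t)^2\le k(k+1). \tag{2.3}$$
It is unique unless $\tau/t$ lies in the set of *ties* $\Theta=\{\sqrt{k(k+1)}:k\ge1\}$. At a tie we choose the smaller value.

Put $A=S+\int\tau^2/k\,d\mu$ and $B=\int k\,d\mu$. We call $t$ *stationary* if $A=Bt^2$. This is the stopping condition of routine R2 in [11]. Every minimizer $t$ of $F$ is stationary, since $F(s)\le A/s+Bs$ with equality at $s=t$.

Items with $\tau<t$ will be called *fast*, and the others *slow*. The weight of the fast items is measured by
$$Q(t)=\int_{\tau<t}\Big(t-\frac{\tau^2}{t}\Big)d\mu , \tag{2.4}$$
which is their annual holding cost minus their annual packaging cost.

The convex relaxation permits real $k\ge1$ in (2.2). Its value is strictly below $F^*$ whenever, at a minimizer $t$, a positive mass of slow items has $\tau/t$ nonintegral.

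In the proofs we normalize $t=1$, replacing $(\tau,g,H)$ by $(\tau/t,g/t,t^2H)$. This leaves $Z$ unchanged and multiplies all annual costs by $t$. In these units, define
$$\ell_j(g)=2jg+\frac{\tau^2}{j}-j,\qquad r(\tau)=c(\tau)-\sum_m\ell_{k(\tau)}(g_m),\qquad E=\sum_m(g_m-1)^2 .$$

**Proposition 2.1** If $t=1$ is stationary, every schedule satisfies
$$Z-F(1)T=\int r(\tau)\,d\mu .$$

**Proof:** Since $A=B$, we have $S+\int\ell_{k(\tau)}(g)\,d\mu=2Bg+A-B=F(1)g$. Sum this over the gaps. □

## 3. Single-Variable Underestimator

We first assign to every gap a price depending only on its length. Let $t=1$ and define
$$\varphi_\tau(g)=\begin{cases}(1-\tau^2)g^2+2\tau^2g,&\tau<1,\\ \min\{\ell_j(g),\ell_{j+1}(g)\},&\tau\ge1,\ j=\lfloor\tau\rfloor .\end{cases}$$

**Proposition 3.1** Every schedule satisfies $c(\tau)\ge\sum_m\varphi_\tau(g_m)$.

**Proof:** Consider a packaging interval of length $x$ consisting of $p$ gaps. It suffices to show that their total price is at most $\tau^2+x^2$. If $\tau<1$, the total is at most
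$$(1-\tau^2)x^2+2\tau^2x=\tau^2+x^2-\tau^2(x-1)^2 .$$
If $\tau\ge1$, take $a=j$ when $p\le j$, and $a=j+1$ otherwise. In both cases $(p/a-1)(\tau^2-a^2)\le0$. Using $\varphi_\tau\le\ell_a$, the total is at most
$$2ax+\frac pa(\tau^2-a^2)\le2ax+\tau^2-a^2\le\tau^2+x^2 .\qquad\square$$

**Corollary 3.1** The function $G(g)=\big(S+\int\varphi_\tau(g)\,d\mu\big)/g$ satisfies $G(1)=F(1)$ and $C^*\ge\inf_{g>0}G(g)$. □

For $n$ items, $G$ has at most $n+1$ pieces of the form $\alpha/g+\beta g+\gamma$. The bound can therefore be evaluated by sorting the breakpoints and minimizing each piece.

We next determine a condition under which the bound is exact. In the original units, define for a slow item
$$b(\tau)=\frac12\Big(\frac{\tau^2}{j(j+1)t^2}-1\Big),\qquad j=\lfloor\tau/t\rfloor .$$
This is a signed distance from a tie. Let $d(\tau,\eta)=|\eta-b(\tau)|$ if $b(\tau)$ lies in the closed interval between 0 and $\eta$, and let $d(\tau,\eta)=0$ otherwise. Put
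$$\kappa(t)=\sup_{\eta\ne0}\frac{2t}{\eta^2}\int_{\tau\ge t}d(\tau,\eta)\,d\mu . \tag{3.1}$$

A single slow item gives $\kappa=tH/(2|b|)$. If the slow items have a density, then
$$\kappa(t)\le\sum_{j\ge1}\frac{j+1}{j^2}\ \sup_{jt\le\tau<(j+1)t}w(\tau). \tag{3.2}$$
To see this, take $t=1$. The image under $b$ of the part of $\mu$ on $[j,j+1)$ has density $w(\tau)j(j+1)/\tau^3$, and the integral of $|\eta-b|$ over the interval between 0 and $\eta$ is $\eta^2/2$.

**Theorem 3.1** Let $t$ be stationary and $\kappa(t)$ finite. Every schedule satisfies
$$Z\ge F(t)T+\frac{Q(t)-\kappa(t)}{t}\sum_m(g_m-t)^2 .$$
In particular, if $Q(t)\ge\kappa(t)$, then $C^*=F^*=F(t)$.

**Proof:** Normalize $t=1$ and write $g=1+\eta$. For a fast item, $k=1$ and $\varphi_\tau(g)=\ell_1(g)+(1-\tau^2)\eta^2$.

For a slow item, $\ell_{j+1}(g)-\ell_j(g)=2(\eta-b)$. Moreover, $k=j+1$ if $b>0$, and $k=j$ otherwise. Hence $\varphi_\tau(g)\ge\ell_k(g)-2d(\tau,\eta)$.

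Proposition 3.1 now gives
$$\int_{\tau<1}r\,d\mu\ge QE,\qquad\int_{\tau\ge1}r\,d\mu\ge-\kappa E. \tag{3.3}$$
The assertion follows from Proposition 2.1. □

For example, take $S=19$ and $(S_i,H_i)=(2,20),(6,4),(10,4)$. Then $t=1$ is stationary with multipliers $(1,1,2)$. The slow items have $b=\mp1/8$, so $\kappa=16<18=Q$. The optimum over all policies is therefore 64, whereas the convex relaxation gives about 63.43.

The constant in Theorem 3.1 cannot be improved.

**Theorem 3.2** For every $\rho>1$ there is a three-item instance in which $F$ has a unique minimizer $t$, $\kappa(t)\le\rho Q(t)$, and $C^*<F^*$. There is also such a population with a continuous density.

**Proof:** Choose an odd integer $K\ge2\rho$ with $K/(K-1)<\rho$. For small $\delta>0$, let $S=1+\delta-\delta^2/\rho$ and
$$(H_i,\tau_i^2)=\Big(1+\delta,\frac{\delta}{1+\delta}\Big),\quad\Big(\delta,\,2+\frac{2\delta}{\rho}\Big),\quad\Big(\frac{\rho-1/2}{K},K^2\Big).$$
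At $t=1$ the multipliers are $(1,2,K)$, and $A=B=\rho+1/2+3\delta$. The slow items have $b=\delta/(2\rho)$ and $b=-1/(2K+2)$. Thus $Q=1$ and
$$\kappa=\max\{\rho,\ (\rho-1/2)(K+1)/K\}=\rho .$$

For $\delta=0$ the unique minimizer of $F$ is 1. For small $\delta$, therefore, all minimizers are close to 1, and the only competing vector of multipliers is $(1,1,K)$. At $t=1+\eta$, its cost minus $F(1)$, multiplied by $t$, equals
$$(B-\delta)\eta^2-2\delta\eta+\delta^2/\rho .$$
This is positive because $B-\delta>\rho$. Hence 1 is the unique minimizer.

Now put $\eta=\delta/\rho$, and take one gap $1+\eta$ followed by $K-1$ gaps $1-\eta/(K-1)$. Package item 1 in every run and item 3 once. For item 2, use the first gap alone and the remaining gaps in pairs. An interval of $p$ gaps and length $x$ satisfies $\tau^2+x^2=\sum\ell_p(g)+(x-p)^2$. Proposition 2.1 therefore gives
$$\begin{aligned}Z-F(1)T&\le(1+\delta)\frac{K}{K-1}\eta^2+\delta\Big(\frac{K+1}{K-1}\eta^2-2\Big(\eta-\frac{\delta}{2\rho}\Big)\Big)\\&=\Big(\frac K{K-1}-\rho+O(\delta)\Big)\eta^2<0 .\end{aligned}$$

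For the last assertion, start with a slightly smaller $\rho$. Replace each atom by a narrow continuous bump having the same mass and the same mean of $\tau^2$. This preserves $Q(1)$, and it preserves $F$ in a fixed neighborhood of 1. As the widths tend to zero, $\kappa(1)$ and the cost of the above schedule converge to their original values, and $F$ converges locally uniformly. Sufficiently narrow bumps thus have all the stated properties. □

## 4. Multiscale Underestimator

The bound (3.2) adds up contributions from all the slow items. We now show that, for a sufficiently regular density, only the largest contribution of an *octave* $[L,2L)$ matters. The reason is that an octave benefits mainly from irregularities on its own time scale, while the fast items pay for irregularities on all scales.

Suppose that $\mu$ has a bounded density $w$ on $[t,\infty)$. For $L=1,2,4,\dots$, let $o_L$ be the supremum minus the infimum of $w$ on $[Lt,2Lt)$. Put
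$$W=\sup_{\tau\ge t}w(\tau),\qquad V(t)=W+\sum_L o_L . \tag{4.1}$$
If $w$ is single-peaked on $[t,\infty)$, then $V(t)\le3W$. Throughout this section, the constants in $O(\cdot)$ are absolute.

Normalize $t=1$ and fix a schedule. Let $[g]$ be the integer nearest to $g$, with halves rounded upward. Define a continuous function $N$ with $N(0)=0$, having slope $[g]/g$ on each gap of length $g$ and slope 1 outside $[0,T]$. It takes integer values at all endpoints of gaps.

**Proposition 4.1** We have $0\le N'\le2$, $\int(N'-1)^2\le2E$, and $|N(T)-M|\le4E$.

**Proof:** The first assertion is immediate. A gap contributes $([g]-g)^2/g$ to the integral. This is at most $2(g-1)^2$ if $g\ge1/2$. If $g<1/2$, it equals $g\le2(g-1)^2$. Finally, $[g]\ne1$ implies $|g-1|\ge1/2$, and then $|[g]-1|\le2|g-1|\le4(g-1)^2$. □

For each $L=32,64,\dots$, divide the time axis into *cells* $[4La,4L(a+1))$ with $a$ an integer. Let $\mathcal J_L$ consist of all unions of two adjacent cells. For any bounded interval $J$, let $\Delta_J$ be the maximum deviation of $N$ on $J$ from its chord over $J$.

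**Proposition 4.2** $\displaystyle\sum_L\sum_{J\in\mathcal J_L}\Delta_J^2/L=O(E)$.

This follows from Proposition 4.1 and a classical estimate (cf. [4], [7]). A proof is included in the Appendix.

Fix $L\ge32$ and $\tau\in[L,2L)$. For $1/2\le\nu\le2$, let $k$ be the multiplier for the basic cycle $1/\nu$, and put
$$p=k/\nu,\qquad q=\tau^2/p,\qquad f(\nu)=p+q,\qquad f'(\nu)=(q-p)/\nu .$$
Here $f$ is the item's cost rate per unit mass. It is continuous, and $f'$ is its derivative away from ties. By (2.3), $|q-p|\le1/\nu\le2$. Since $pq=\tau^2$, we obtain
$$|f'|\le4,\qquad0\le f-2\tau=\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2}\le\frac1\tau . \tag{4.2}$$
Between ties, $f''=2k/\nu^3=O(L)$. For $0\le\nu<1/2$, we set $f(\nu)=2\tau$ and $f'(\nu)=0$.

Let $\nu_I$ be the mean of $N'$ over a cell $I$. We charge the item at the rate
$$P(s)=f(\nu_I)+f'(\nu_I)\big(N'(s)-\nu_I\big),\qquad s\in I .$$
By (4.2), $|P-2\tau|\le9$.

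Call $J\in\mathcal J_L$ *irregular* if one of its two cells has $\nu_I<1/2$. If $J$ is not irregular and $I$ is its left cell, call $\tau$ *critical* for $J$ when $\operatorname{dist}(\nu_I\tau,\Theta)\le8\Delta_J$.

**Proposition 4.3** With $\mathbf 1$ denoting an indicator,
$$c(\tau)\ge\int_0^TP\,ds-O\Big(\sum_{J\in\mathcal J_L}\big(\Delta_J^2+\Delta_J\mathbf 1[\tau\text{ critical for }J]+\mathbf 1[J\text{ irregular}]\big)\Big).$$

**Proof:** For a packaging interval $X$ of length $x$, call $\int_XP-\tau^2-x^2$ its *overcharge*. It is at most $9x-(x-\tau)^2$. Since $\tau\ge32$, this is negative if $x\le\tau/2$ or $x\ge2\tau$.

At most eight of the remaining intervals start in a given cell $I$. Each is contained in the union $J$ of $I$ and the next cell $I^+$. Write $\Delta=\Delta_J$, $\nu=\nu_I$ and $\nu^+=\nu_{I^+}$. Both means differ from the slope of the chord over $J$ by at most $\Delta/(4L)$. Consequently, for every subinterval $Y$ of $J$,
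$$|\nu-\nu^+|\le\frac{\Delta}{2L},\qquad\Big|\int_Y(N'-\nu)\Big|\le4\Delta,\qquad\Big|\int_Y(N'-\nu^+)\Big|\le4\Delta . \tag{4.3}$$
If $J$ is irregular, (4.2) and (4.3) bound the overcharge by $\int_X(P-2\tau)\le2+32\Delta=O(1+\Delta^2)$.

Suppose that $J$ is not irregular, and let $k,p,q$ correspond to $\nu$. We first use the rate $P_0=f(\nu)+f'(\nu)(N'-\nu)$ on all of $X$. The increment $m$ of $N$ over $X$ is an integer. Put $z=m/\nu$ and $e=x-z$, so that $\nu|e|\le4\Delta$. Since $\int_XP_0=(p+q)x-(q-p)e$, expansion gives
$$\tau^2+x^2-\int_XP_0=(z-p)(z-q+2e)+e^2 . \tag{4.4}$$
By (2.3), $\nu q\in[k-1,k+1]$, and hence $(z-p)(z-q)\ge0$. The rates $P$ and $P_0$ agree on $I$, while on $I^+$ we have
$$P-P_0=\big[f(\nu^+)-f(\nu)-f'(\nu)(\nu^+-\nu)\big]+\big[f'(\nu^+)-f'(\nu)\big](N'-\nu^+). \tag{4.5}$$

*Case 1: $\tau$ is critical.* The expression (4.4) can be negative only if $|z-q|<2|e|$. In that event $|z-p|\le2+2|e|$, so (4.4) is at least $-2|e|(2+2|e|)$. The brackets in (4.5) are $O(\Delta/L)$ and $O(1)$, respectively. By (4.3), the integral of (4.5) over $X\cap I^+$ is $O(\Delta)$. The overcharge is thus at most $O(\Delta+\Delta^2)$.

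*Case 2: $\tau$ is not critical.* We have
$$k+1-\nu q=\frac{k(k+1)-(\nu\tau)^2}{k},\qquad\nu q-(k-1)=\frac{(\nu\tau)^2-k(k-1)}{k}.$$
Factoring the differences of squares and using $k\ge2$, we see that both quantities are at least $\operatorname{dist}(\nu\tau,\Theta)>8\Delta$. Thus $|z-q|\ge2|e|$ unless $m=k$, in which case $z=p$. Therefore (4.4) is nonnegative.

Moreover, $|\nu\tau-\nu^+\tau|\le\Delta$, so no tie lies between these two numbers. Since $f''=O(L)$ there, the brackets in (4.5) are $O(\Delta^2/L)$ and $O(\Delta)$. The overcharge is at most $O(\Delta^2)$.

Summing over the packaging intervals proves the proposition. □

We will use the following estimate, where $|\cdot|$ denotes length, $1/2\le\nu\le2$ and $y\ge0$:
$$\big|\{\tau\in[L,2L):\operatorname{dist}(\nu\tau,\Theta)\le y\}\big|=O(Ly). \tag{4.6}$$
It is trivial for $y\ge1$. For $y<1$, only $O(L)$ ties are relevant, and each contributes a length of at most $4y$.

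**Proposition 4.4** Put $R_\tau(\nu)=f(\nu)-f(1)-f'(1)(\nu-1)$. For $0\le\nu\le2$,
$$\Big|\int_{[L,2L)}R_\tau(\nu)\,d\mu\Big|=O\big((o_L+W/L)(\nu-1)^2\big).$$

**Proof:** The octave has mass at most $W/L$. If $\nu<1/2$, then $R_\tau=O(1)$, and the assertion follows.

For $\nu\ge1/2$, write $w=w_0+w_1$ on the octave, where $w_0\in[0,W]$ is constant and $0\le w_1\le o_L$. Let $\psi(y)=\min_k(y/k+k/y)$, so that $f(\nu)=\tau\psi(\nu\tau)$. The contribution of $w_0$ to $\int f\,d\mu$ is
$$\Phi(\nu)=w_0\int_{\nu L}^{2\nu L}\psi(y)\frac{dy}y,\qquad\text{with}\qquad\Phi'(\nu)=w_0\frac{\psi(2\nu L)-\psi(\nu L)}{\nu}.$$
By (2.3), $|\psi'(y)|\le y^{-2}$ away from ties. Thus $\Phi'$ has Lipschitz constant $O(W/L)$. The contribution of $w_0$ to $\int R_\tau\,d\mu$ equals $\Phi(\nu)-\Phi(1)-\Phi'(1)(\nu-1)$, and so satisfies the required bound.

For $w_1$ we estimate pointwise. If no tie lies between $\tau$ and $\nu\tau$, then $R_\tau=O(L(\nu-1)^2)$. By (4.6), the other values of $\tau$ occupy a length $O(L^2|\nu-1|)$, and for them $|R_\tau|\le8|\nu-1|$. Since $w_1\tau^{-2}\le o_L/L^2$, the contribution is $O(o_L(\nu-1)^2)$. □

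**Theorem 4.1** There is an absolute constant $C_0$ with the following property. If $t$ is stationary and $\mu$ has a bounded density on $[t,\infty)$, every schedule satisfies
$$Z\ge F(t)T+\frac{Q(t)-C_0V(t)}{t}\sum_m(g_m-t)^2 .$$
In particular, if $Q(t)\ge C_0V(t)$, then $C^*=F^*=F(t)$.

**Proof:** Normalize $t=1$ and consider $\tau\in[L,2L)$ with $L\ge32$. Outside $[0,T]$ we have $P=f(1)$, except possibly in the cell containing $T$. Hence
$$\int_0^TP=f(1)T+\sum_I4L\big(f(\nu_I)-f(1)\big)+O(L).$$
We also have
$$\sum_I4L(\nu_I-1)=N(T)-T,\qquad\sum_m\ell_{k(\tau)}(g_m)=f(1)T+f'(1)(M-T).$$
By Proposition 4.1, it follows that
$$\int_0^TP-\sum_m\ell_{k(\tau)}(g_m)=\sum_I4L\,R_\tau(\nu_I)+O(E+L). \tag{4.7}$$

We integrate (4.7) and Proposition 4.3 over the octave, whose mass is at most $W/L$. The following facts control the resulting terms.

- By Jensen's inequality, $\sum_I4L(\nu_I-1)^2\le2E$.
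- Consequently, at most $4E/L$ members of $\mathcal J_L$ are irregular.
- By (4.6), the items critical for $J$ have mass $O(W\Delta_J/L)$.

Together with Proposition 4.4, these give
$$\int_{[L,2L)}r\,d\mu\ge-O\Big((o_L+W/L)E+W\sum_{J\in\mathcal J_L}\Delta_J^2/L+W\Big).$$
Sum over the finitely many octaves meeting the support, and apply Proposition 4.2. The inequalities (3.3) do not use stationarity, so we may apply them to the items with $\tau<32$ alone. By (3.2), these items contribute at least $(Q-6W)E$. Proposition 2.1 yields
$$Z-F(1)T\ge(Q-C_0V)E-K_\mu ,$$
where $C_0$ is absolute and $K_\mu$ does not depend on the schedule.

Finally, apply this inequality to the schedule repeated $a$ times. Its cost is at most $aZ$, while $T$ and $E$ are multiplied by $a$. Divide by $a$ and let $a\to\infty$. □

Stationarity and (2.3) give $|S/t-Q(t)|\le t\mu([t,\infty))\le W$. For a single-peaked density, therefore, the condition
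$$S/t\ge(3C_0+1)W$$
is sufficient, regardless of the number of octaves.

**Corollary 4.1** There is an absolute constant $C_1$ such that, if $w=1$ on $[a,b]$ and $w=0$ elsewhere, then $C^*=F^*$ whenever $S\ge C_1a$, however large $b/a$ may be.

**Proof:** A minimizer $t$ satisfies $S/t=\psi(a/t)-\psi(b/t)$. Since $2\le\psi(y)\le2+1/y$, we obtain $t/a\ge\sqrt{C_1}$. If $t\ge b$, then $\kappa(t)=0$ and Theorem 3.1 applies. Otherwise, for large $C_1$, we have $V(t)\le2$ and $Q(t)=t/a+a/t-2\ge2C_0$. Theorem 4.1 applies. □

As $b\to\infty$ with $a$ and $S$ fixed, the same equation keeps $t$ bounded. The items packaged in every run then account for a vanishing share of the total cost, and yet equal spacing remains exactly optimal.

## 5. Instances with many random items

Among many random items, some lie very close to ties, so Theorem 3.1 need not apply directly. We show that their effect is small. The manufacturing set-up cost is taken proportional to $n$, which is the scaling in which the gap of the convex relaxation persists.

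**Theorem 5.1** Let the pairs $(H_i,\tau_i)$ be independent and identically distributed, with $H_i$ between two positive constants. Suppose that $\mu(U)=\mathbb E[H_1\mathbf 1[\tau_1\in U]]$ is a population whose density $w$ is continuous on $(0,\infty)$. Let $t$ be stationary for $(\mu,S)$, and assume
$$Q(t)>\min\{\kappa(t),C_0V(t)\}. \tag{5.1}$$
Denote by $e_n(S')$ the value of $F^*/C^*-1$ for the first $n$ items with set-up cost $nS'$. There are $\delta,c_1,c_2>0$, independent of $n$, such that the following hold with probability tending to one.

(a) We have $e_n(S')\le c_2(\log n/n)^2$ for all $S'\in[S-\delta,S+\delta]$.

(b) If $w(\theta t)>0$ for some $\theta\in\Theta$, then $e_n(S')\ge c_1/n^2$ for some $S'\in[S-\delta,S+\delta]$.

**Proof:** Divide all costs by $n$, and let $\mu_n$ have mass $H_i/n$ at $\tau_i$.

*Step 1: Stability.* Apply Theorem 3.1 or 4.1 to equally spaced schedules. By (5.1), $t$ is the unique minimizer of $F$.

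Suppose that set-up costs tend to $S$, and that densities supported in a fixed compact subset of $(0,\infty)$ tend uniformly to $w$. The corresponding functions (2.2) converge locally uniformly. Their minimizers stay in a compact set, because $F(s)\ge S/s+s\mu((0,\infty))$. Hence the minimizers tend to $t$.

The densities normalized at these minimizers also converge uniformly. Thus $Q$ and $V$ converge. So does $\kappa$, by (3.2) applied to the absolute difference of the normalized densities. Consequently, for all sufficiently small perturbations, every minimizer lies in a prescribed open interval around $t$ and satisfies (5.1). We choose $\delta$ within this tolerance.

*Step 2: Smoothing.* Put $\omega=K\log n/n$, where $K$ is a large constant. Form $\tilde\mu_n$ by spreading each atom of $\mu_n$ uniformly, in the variable $v=\tau^2$, over $[\tau_i^2-\omega,\tau_i^2+\omega]$. Its density in $v$ is
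$$\lambda_n(v)=\frac1{2\omega n}\sum_iH_i\mathbf 1[\,|\tau_i^2-v|\le\omega\,].$$
Let $\lambda$ be the density of $\mu$ in $v$.

Fix a small $\varepsilon>0$, and divide the $v$-axis into intervals of length $\varepsilon\omega$. Only $O(n)$ of them meet the support. By Bernstein's inequality, the masses of one such interval under $\mu_n$ and $\mu$ differ by more than $\varepsilon^2\omega$ with probability at most $2e^{-cn\omega}$. Here $c>0$ is independent of $n$ and $K$. For large $K$, therefore, no such deviation occurs with probability tending to one.

A window of length $2\omega$ is a union of these intervals and at most two partial ones. By uniform continuity of $\lambda$, we get $\sup|\lambda_n-\lambda|\le O(\varepsilon)+o(1)$. For small $\varepsilon$, Step 1 and Theorem 3.1 or 4.1 now give
$$C^*(\tilde\mu_n)=F^*(\tilde\mu_n)$$
simultaneously for all $S'\in[S-\delta,S+\delta]$.

*Step 3: Proof of (a).* For any schedule, $c(\tau)$ is a minimum of affine functions of $v$, and is therefore concave in $v$. Jensen's inequality gives $C^*(\mu_n)\ge C^*(\tilde\mu_n)$.

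Let $s$ minimize (2.2) for $\tilde\mu_n$. The function $v\mapsto\min_k(v/(ks)+ks)$ is Lipschitz and piecewise affine, with boundedly many breakpoints in the relevant range. Smoothing changes an item's contribution only if the item is within $\omega$ of a breakpoint. These items have total mass $O(\omega)$, since $\lambda_n$ is bounded, and the change per unit mass is $O(\omega)$. Thus
$$F^*(\mu_n)\le F^*(\tilde\mu_n)+O(\omega^2)\le C^*(\mu_n)+O(\omega^2).$$
Since $C^*(\mu_n)\ge F^*(\tilde\mu_n)$ is bounded away from zero, (a) follows.

*Step 4: Proof of (b).* Choose the open interval in Step 1 so small that $w(\theta s)>0$ for every $s$ in it. We may also require that a fixed interval $U$ of positive mass, slightly above $\theta t$, has one and the same multiplier $j\ge2$ for all these $s$.

The minimizers $t_\pm$ for $(\mu,S\pm\delta)$ are unique by Step 1. They are distinct, because the stationarity equation determines the set-up cost from the basic cycle. By the law of large numbers, (2.2) for $\mu_n$ converges locally uniformly to (2.2) for $\mu$. Thus, with probability tending to one:

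- the sample minimizers for all $S'\in[S-\delta,S+\delta]$ lie in the chosen interval;
- those for $S\pm\delta$ are arbitrarily close to $t_\pm$;
- some $\tau_i/\theta$ lies in the middle third between $t_-$ and $t_+$;
- $\mu_n(U)\ge\mu(U)/2$.

No vector of multipliers is then optimal at both $S-\delta$ and $S+\delta$. Only finitely many vectors occur, and each is optimal on a closed set of values of $S'$. By connectedness, some $S'$ has two distinct optimal vectors $k,k'$, with basic cycles $t_1\le t_2$. They satisfy
$$F^*=2B(k)t_1=2B(k')t_2 .$$
If $t_1=t_2$, their componentwise maximum and minimum would both be optimal at this cycle with different values of $B$, which is impossible. Hence $t_1<t_2$, and (2.3) gives $k\ge k'$. Therefore $B(k)-B(k')\ge\min_iH_i/n$, so $t_2-t_1\ge c'/n$ for a constant $c'>0$.

All multipliers are bounded independently of $n$, so they have a bounded common multiple $M_0$. Alternate $M_0$ gaps $t_1$, using $k$, with $M_0$ gaps $t_2$, using $k'$. This policy has average cost $F^*$.

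Now delay every packaging of the items in $U$ by one run. In each period, two intervals $jt_1$ and $jt_2$ are replaced by $(j-1)t_1+t_2$ and $(j-1)t_2+t_1$. The numbers of set-ups are unchanged, and the saving per period is
$$2(j-1)(t_2-t_1)^2\mu_n(U).$$
The period is bounded, so (b) follows. □

## 6. Conclusions

We have extended underestimation from the function $F(t)$ to the cost of arbitrary replenishment policies. A stationary basic cycle is optimal among all policies if $Q\ge\kappa$, or if the slow items have a bounded density and $Q\ge C_0V$. For random instances satisfying the hypotheses of Theorem 5.1, an $\varepsilon$-optimal solution of the model in [11] also bounds the unrestricted optimum, with an additional relative error of only $O((\log n/n)^2)$.

Both conditions are sufficient, and we have not characterized all instances in which equal spacing is optimal. The constant in the first is sharp, but $C_0$ has not been evaluated. Neither condition covers a continuous population without fast items, which arises when $S$ is very small. The structure of optimal policies in that case is not settled here.

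## Appendix

**Proof of Proposition 4.2:** Put $u=N'-1$. We use the two standard dyadic systems
$$\big\{2^m\big([0,1)+a+(-1)^m\alpha\big):m,a\text{ integers}\big\},\qquad\alpha=0,\ 1/3 .$$
In each system, the halves of a member are again members.

For a member $I$, let $h_I$ equal $|I|^{-1/2}$ on its left half, $-|I|^{-1/2}$ on its right half, and zero elsewhere. Put $a_I=\int uh_I$. Within one system these Haar functions are orthonormal, so $\sum_Ia_I^2\le\int u^2$.

At the midpoint of $I$, the deviation of $N$ from its chord is $|I|^{1/2}|a_I|/2$. Let $\sigma_j(I)$ be the sum of $a_{I'}^2$ over the descendants $I'$ of $I$ of length $2^{-j}|I|$. Interpolating $N$ linearly after successive bisections gives
$$\Delta_I\le\frac12\sum_{j\ge0}\big(2^{-j}|I|\,\sigma_j(I)\big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $\Delta_I^2/|I|=O\big(\sum_j2^{-j/2}\sigma_j(I)\big)$. For each $j$, we have $\sum_I\sigma_j(I)\le\int u^2$. Hence, in either system,
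$$\sum_I\Delta_I^2/|I|=O\Big(\int u^2\Big)=O(E).$$

An interval $J\in\mathcal J_L$ has length $8L$. At scale $32L$, endpoints from the two systems are at least $32L/3$ apart, so $J$ cannot contain endpoints from both. It is therefore contained in a member $I$ of length $32L$ of one system, and $\Delta_J\le2\Delta_I$. Each such $I$ contains at most eight members of $\mathcal J_L$. Summation completes the proof. □
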